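# Exact background subtraction in weighted likelihood fits with nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fits to *sWeighted* data rely on the weighted background cancelling on average. In practice the weights come from a mass fit to the same events, and the cancellation is only asymptotic. This paper asks whether it can be made exact, at every sample size and for all values of the unknown shape parameters. For a known signal shape, this is possible precisely when the signal yield is a rational function of the mass spectrum. For a background that is the exponential of a polynomial of degree $d$, the weights must combine $d+1$ events, and this number suffices. The main result is that exactness has no asymptotic cost. For a wide class of mass models, including a Gaussian peak on an exponential with all parameters floating, there are exact weights that differ from the *sWeights* by $O(1/N)$. Exact weights also give correct asymptotic coverage when arbitrarily many small mass fits are combined, where the *sWeighted* fit can be inconsistent.

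## 1 Introduction

The *sPlot* technique [1,2] assigns weights to events such that a background of unknown shape drops out of the distribution of a control variable. Inserting these weights into a likelihood allows signal parameters to be measured without modelling that shape [3]. Langenbruch [4] determined the asymptotic covariance of such fits, including the effect of nuisance parameters in the mass fit. His derivation starts from the fact that the weighted estimating equation is unbiased when the yields, the shape parameters and the covariance elements entering the weights take their *true* values.

However, the equation that is solved contains *fitted* values. A certain number of background events then survives the subtraction on average, and this number need not decrease as the sample grows. It is harmless in one large fit, but it accumulates when the mass fit is repeated in many kinematic bins or data-taking periods. This raises the question of whether the estimating equation can be made exactly unbiased when the shape parameters are unknown, and how much precision this costs.

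The closest earlier construction is that of custom orthogonal weights [5], studied further in Ref. [6]. Fixed weights of this type cancel every background in a given finite-dimensional *linear* space. They cannot cancel an exponential of unknown slope, and Ref. [5] notes that estimating their ingredients from the data introduces a bias. The accumulation of such biases is the incidental parameter problem of Neyman and Scott [7]. Equations that are unbiased for all values of a nuisance parameter are the subject of functional differencing [8]. Ref. [9] characterises them by a projection, and points out that they need not be informative and can lose precision. To our knowledge, their existence and cost have not been determined for background subtraction. Three tools used below are classical: unbiased estimation of polynomials in a distribution [10], bias correction by sums over tuples of events [11], and estimation of density parameters by integration by parts [12,13].

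Exact weights are defined in Sec. 2, and their existence is settled in Sec. 3. Section 4 shows that they can reproduce the precision of *sWeights*, and treats the combination of many mass fits. Two examples follow in Sec. 5 and conclusions in Sec. 6. The longer proofs are given in the appendices.

## 2 Background subtraction with fitted weights

### 2.1 Leakage and response

Each event has a discriminating variable $y$, called the mass, in a finite window $Y=[y_-,y_+]$, and a control variable $x$. The events form a Poisson process with intensity

$$
s(y)f(x;\lambda)+b(y)h(x),\qquad s=N_sP_s,\quad b=N_bP_b. \tag{1}
$$

Here $P_s,P_b,f,h$ are probability densities, $\lambda$ denotes the parameters of interest, and $h$ is arbitrary. The yields and the mass shape parameters are collected in $\theta$. The *mass model* is the set of spectra $\nu_\theta=s+b$, with all $N_s\ge0$ and $N_b>0$ allowed. We write $\langle g,\mu\rangle$ for the integral of $g$ against a density or measure $\mu$, and $\eta$ for the counting measure of the observed masses.

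The *sWeights* are

$$
\hat w_e=\frac{\hat V_{ss}P_s(y_e)+\hat V_{sb}P_b(y_e)}{\hat\nu(y_e)},\qquad
(\hat V^{-1})_{ij}=\sum_e\frac{P_i(y_e)P_j(y_e)}{\hat\nu(y_e)^2}, \tag{2}
$$

with the shapes and the spectrum $\hat\nu$ taken from the extended maximum likelihood fit of the masses. For any weights $w_e$, the estimate $\hat\lambda$ solves

$$
\sum_e w_e\,u(x_e;\hat\lambda)=0,\qquad u=\partial_\lambda\ln f. \tag{3}
$$

We assume throughout that $\ln f$ has three continuous derivatives near the true value $\lambda_0$, bounded uniformly in $x$, and that its Fisher information $I$ is invertible.

Consider all weights of the form $w_e=W(y_e;\eta_{\setminus e})$, where $\eta_{\setminus e}$ is the sample without event $e$, such that $E\sum_e|w_e|$ is finite for every $\theta$. Expectation values follow from the Mecke formula [14, Ch. 4]. For a Poisson process of intensity $\nu$ and integrable $F$, it states that

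$$
E\sum_{e_1,\dots,e_k\ \mathrm{distinct}}F(y_{e_1},\dots,y_{e_k};\eta_{\setminus e_1\dots e_k})
=\int E\,F(y_1,\dots,y_k;\eta)\prod_{i=1}^k\nu(y_i)\,\mathrm dy_i . \tag{4}
$$

With $\bar w(y)=E\,W(y;\eta)$, we obtain for every bounded function $g(x)$

$$
E\sum_e w_e\,g(x_e)=R\,N_s\int gf\,\mathrm dx+L\int gh\,\mathrm dx,\qquad
R=\langle\bar w,P_s\rangle,\quad L=\langle\bar w,b\rangle. \tag{5}
$$

We call $R$ the *response* and $L$ the *leakage*. The weights are **exact** if $L=0$ for every $\theta$. In that case Eq. 3 is an unbiased estimating equation for every $h$, and the expectation of any weighted histogram is proportional to the signal distribution. The constant of proportionality does not affect the solution of Eq. 3, provided it is non-zero.

### 2.2 Kernels

For a function $K$ of $k$ masses, called a *kernel of order* $k$, define

$$
K[g,\nu]=\int K(y_1;y_2,\dots,y_k)\,g(y_1)\nu(y_2)\cdots\nu(y_k)\,\mathrm d^ky .
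$$

Let $K_k$ be the restriction of $W$ to samples of $k$ events. Conditioning on the sample size gives

$$
\langle\bar w,g\rangle=e^{-\langle1,\nu\rangle}\sum_{k\ge1}\frac{K_k[g,\nu]}{(k-1)!}. \tag{6}
$$

If both yields are multiplied by $t>0$, the sum for $g=b$ becomes a convergent power series in $t$. The weights are therefore exact if and only if every $K=K_k$ satisfies

$$
K[b,\nu]=0\quad\text{for all }\theta. \tag{7}
$$

Exact weights thus cancel the background separately at each sample size.

A kernel that is integrable throughout the model and satisfies Eq. 7 is called an *exact kernel*. Summing it over the ordered $(k-1)$-tuples of other events gives exact weights with response $K[P_s,\nu]$, by Eq. 4.

## 3 Existence of exact weights

The signal shape $P_s$ is taken as known in this section.

### 3.1 Limitations and a general criterion

**Result 1.** *Let $P_b\propto\exp(\alpha_1y+\dots+\alpha_dy^d)$ with $d\ge1$ and $\alpha$ ranging over an open set. Every exact kernel of order $k\le d$ has zero response. In particular, no weights have $L=0$ and $R=1$ throughout the model.*

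*Proof.* Let $G$ be the symmetrisation of $K$ in all $k$ arguments. Equation 7 at $N_s=0$ gives

$$
\int G\,\exp\Bigl(\sum_j\alpha_j\sum_i y_i^j\Bigr)\,\mathrm d^ky=0
$$

for all $\alpha$ in the open set. For $k\le d$, the power sums $\sum_iy_i^j$ with $j\le d$ determine the masses up to order, so $G$ is a function of them. Uniqueness of the Laplace transform yields $G=0$ almost everywhere.

It follows that $K[\nu,\nu]=0$, and so $N_sK[P_s,\nu]=K[\nu,\nu]-K[b,\nu]=0$. The response vanishes for $N_s>0$, and for $N_s=0$ by continuity. By Eq. 6, exact weights then have $R=O(t^d)$ when the yields are scaled by $t\to0$. ∎

With an unknown slope, therefore, no choice of weights reproduces both the shape and the normalisation of the signal without bias. Whether the shape alone can be reproduced is an algebraic question. By a *polynomial of degree* $k$ we mean an integral $\int a(y_1,\dots,y_k)\prod_i\nu(y_i)\,\mathrm dy_i$ that converges absolutely throughout the model.

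**Result 2.** *Take any background family, and a point $\theta_0$ at which $P_b\neq P_s$. Exact weights with $R(\theta_0)\ne0$ exist if and only if, for some $k$, there are polynomials $A$ of degree $k$ and $B$ of degree $k-1$ such that*

$$
N_s\,B(\nu_\theta)=A(\nu_\theta)\quad\text{for all }\theta,\qquad B(\nu_{\theta_0})\ne0. \tag{8}
$$

*Proof.* Suppose that such weights exist. By Eq. 6, one of their kernels has $K[P_s,\nu_{\theta_0}]\neq0$. Put $A(\nu)=K[\nu,\nu]$ and $B(\nu)=K[P_s,\nu]$. The second integral converges because $\nu+P_s$ belongs to the model, and Eq. 8 follows from Eq. 7.

Conversely, Eq. 8 implies that $Z=B(\nu)\nu-A(\nu)P_s$ equals $B(\nu)\,b$ on the model. Choose a bounded $g$ with $\langle g,P_s-P_b\rangle\neq0$ at $\theta_0$. The function

$$
\bar w(y)=g(y)\langle1,Z\rangle-\langle g,Z\rangle
$$

is a polynomial of degree $k$ in $\nu$, and so defines a kernel of order $k+1$. It satisfies $\langle\bar w,b\rangle=0$, and its response is $B(\nu)N_b\langle g,P_s-P_b\rangle$. ∎

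Both outcomes occur in elementary situations, as shown in Sec. 5.1.

### 3.2 Explicit construction

Many background shapes in common use solve a linear differential equation whose coefficients are linear in the shape parameters,

$$
D_\alpha b=0,\qquad D_\alpha=D_0-\sum_{j=1}^d\alpha_jD_j . \tag{9}
$$

Here $D_0$ has order $m\geq1$ and leading coefficient one, the other $D_j$ have lower order, and all coefficients are smooth on $Y$. Examples are

- (a) exponentials of polynomials, with $D_0=\partial_y$ and $D_j=jy^{j-1}$;
- (b) power laws on a window with $y_->0$, with $D_0=\partial_y$ and $D_1=1/y$;
- (c) sums of two exponentials, with $D_0=\partial_y^2$, $D_1=\partial_y$ and $D_2=1$.

A *test function* is a $C^m$ function whose derivatives of order $0,\dots,m-1$ vanish at both ends of $Y$. For a test function $\phi$ we define $\langle\phi,D_j\mu\rangle=\langle D_j^*\phi,\mu\rangle$, where $D_j^*$ is the formal adjoint. No smoothness of $\mu$ is needed. Let $\mathcal U$ be the span of $D_0P_s,\dots,D_dP_s$, regarded as functionals on test functions. We call $\theta$ *non-degenerate* if

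$$
D_1b,\dots,D_db\ \text{ are linearly independent modulo }\mathcal U,\qquad D_\alpha P_s\ne0. \tag{10}
$$

For the backgrounds (a), this holds for any signal shape that vanishes on a sideband. It also holds for a Gaussian peak whenever $P_b\ne P_s$, since $b/P_s$ is then not a rational function.

At a non-degenerate $\theta_0$, choose test functions $\phi_1,\dots,\phi_d$ that annihilate $\mathcal U$ and satisfy $\langle\phi_i,D_jb\rangle=\delta_{ij}$. Choose also $\phi_0$ with $\langle\phi_0,D_\alpha P_s\rangle=1$ at that point, and define

$$
K(y_0;y_1,\dots,y_d)=\det\bigl[(D_j^*\phi_i)(y_i)\bigr]_{i,j=0}^d . \tag{11}
$$

Now let $\theta$ be arbitrary. The integral $K[g,\nu]$ can be taken row by row, and the signal does not contribute to rows $1,\dots,d$. Subtracting $\alpha_j$ times column $j$ from column $0$, for each $j\geq1$, leaves only the top entry of that column, by Eq. 9. Hence

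$$
K[g,\nu]=\langle\phi_0,D_\alpha g\rangle\,\det\bigl[\langle\phi_i,D_jb\rangle\bigr]_{i,j=1}^d . \tag{12}
$$

This vanishes for $g=b$, and it equals one for $g=P_s$ at $\theta_0$. Equation 11 is thus an exact kernel of order $d+1$ with non-zero response. For the backgrounds (a), Result 1 shows that this order is the smallest possible.

## 4 Parameter uncertainties with exact weights

### 4.1 A single large sample

The kernel in Eq. 11 has not been chosen for precision. We now show that exact weights can match the *sWeights* event by event. Two classes of mass model are covered.

- **(I)** The signal shape is known and continuous, and the background is any positive solution of Eq. 9. The parameters are $N_s$, $\alpha$ and the $m$ initial values of $b$ at $y_-$.
- **(II)** The signal is a Gaussian with free mean and width, and the background is an exponential with free slope. Both yields are free.

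Let $\Theta_0$ be a compact parameter set on which $N_s>0$ and, in case (I), Eq. 10 holds. The mass spectrum is written as $n\nu_\theta$, where $n$ is a known scale such as the luminosity. The mass fit is performed over $\Theta_0$.

**Result 3.** *In cases (I) and (II) there are weights $w_e$ with the following properties.*

- *(a) They are exact for every $n$ and every $\theta$, inside or outside $\Theta_0$.*
- *(b) If the true value $\theta_0$ is interior to $\Theta_0$, then $R\to1$ as $n\to\infty$, and*

$$
\max_e|w_e-\hat w_e|=O_P(1/n). \tag{13}
$$

The proof is given in Apps. A and B. It starts from the linear approximation to the *sWeights*, whose leakage is a rational function of the spectrum. Subtracting this leakage directly would alter the weights at first order, and with them the variance. The differential equation allows the first-order part to be replaced by a product of two small factors that has the same value on the model. The denominators are then removed by a factor that differs from one only at second order.

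By Eq. 13, the left-hand side of Eq. 3 and its derivative change by $O_P(1)$ when $\hat w_e$ is replaced by $w_e$. The derivative is of order $n$, so the two consistent estimates of $\lambda$ differ by $O_P(1/n)$. **The asymptotic covariance of Ref. [4] therefore applies unchanged to the exact weights.** This includes both the reduction in variance from estimating $V$ on the same sample and the terms due to nuisance parameters.

### 4.2 Many categories

Suppose that the data are divided into $M$ independent categories. Each has its own mass parameters and its own background density $h_i$, while $f(x;\lambda)$ is common to all. We condition on the sizes $N_i$, put $N=\sum_iN_i$, and normalise each spectrum $\nu_i=s_i+b_i$ to one.

Let $K$ be a bounded exact kernel of order $k$, with $N_i\ge k$ and $K[s_i,\nu_i]\ge\delta>0$ in every category. Such a kernel exists in cases (I) and (II) whenever the parameters of all categories lie in $\Theta_0$ (App. C). Let $w_e$ be the average of $K(y_e;\cdot)$ over the ordered $(k-1)$-tuples of other events in the same category, and define

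$$
S_i=\sum_{e\in i}w_e\,u(x_e;\lambda),\qquad H=\sum_ew_e\,\partial_\lambda u(x_e;\lambda).
$$

**Result 4.** *If $\max_iN_i/N\to0$, then with probability tending to one Eq. 3 has a root with $\hat\lambda-\lambda_0=O_P(N^{-1/2})$. Moreover, $C^{-1/2}(\hat\lambda-\lambda_0)$ converges to a standard normal vector, where*

$$
C=H^{-1}\Bigl(\sum_iS_iS_i^T\Bigr)H^{-1}\Big|_{\hat\lambda}. \tag{14}
$$

Equation 14 is the usual sandwich estimator for clustered data [15]. Because the weights are exact, no relation between the number of categories and their size is required. The categories may stay so small that none of their mass parameters can be estimated consistently. The proof is in App. C.

## 5 Examples

### 5.1 Sideband subtraction in three bins

Let only the bin index be recorded, for three adjacent mass bins of equal width. An exponential background has expectations $b_j=b_1r^{j-1}$ with $r$ unknown, and the observed counts are $n_j$.

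Suppose first that the signal lies entirely in bin 1. The mass fit is saturated and gives $\hat b_1=n_2^2/n_3$, where we replace $n_3$ by one if it vanishes. The *sWeights* are $1$ in the signal bin and $-\hat b_1/(n_2+n_3)$ in the sidebands. Since

$$
E\,n_2^2=b_2^2+b_2,\qquad E\,\frac1{\max(n_3,1)}=\frac1{b_3}+\frac1{b_3^2}+O(b_3^{-3}),
$$

the leakage is

$$
L=b_1-E\,\hat b_1=-\frac1r-\frac1{r^2}+O(1/N_b). \tag{15}
$$

For a flat background, each mass fit subtracts about two background events too many, however large its sample. With $M$ identical categories, the left-hand side of Eq. 3 at $\lambda_0$, divided by $M$, tends to $L\int uh\,\mathrm dx$. Unless this vanishes, the *sWeighted* fit is inconsistent as $M\to\infty$.

Exact weights for the three bins are

$$
w_1=\mathbf 1\{n_3>0\},\qquad w_2=-\frac{n_2-1}{n_3+1},\qquad w_3=0 .
$$

Using $E\,(n_3+1)^{-1}=(1-e^{-b_3})/b_3$, we find $L=(1-e^{-b_3})(b_1-b_2^2/b_3)=0$ and $R=1-e^{-b_3}$.

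Now place the signal in the middle bin. The bin expectations $\nu_j$ fill an open subset of $\mathbb R^3$, on which

$$
N_s=\nu_2-\sqrt{\nu_1\nu_3}.
$$

This is not a rational function. By Result 2, whose proof applies equally to a discrete variable, no exact weights with non-zero response exist.

### 5.2 A Gaussian peak on an exponential background

The lifetime study of Ref. [4] uses a known Gaussian peak and an exponential background of unknown slope. Here $d=1$. With $\phi_0=\psi$ and $\phi_1=\phi$, averaging Eq. 11 over the other events in a sample of size $N\geq2$ gives

$$
w_e=\frac1{N-1}\Bigl[\psi(y_e)\sum_{e'\ne e}\phi'(y_{e'})-\psi'(y_e)\sum_{e'\ne e}\phi(y_{e'})\Bigr]. \tag{16}
$$

These weights require no mass fit and are computed in $O(N)$ operations.

Let $t$ be the signed distance from the peak, and let $\varrho(t)\ge0$ be a non-zero, smooth, even function supported inside the window. Choose

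$$
\psi=-t\varrho,\qquad \phi=\varrho\,(c_*-P_s),\qquad c_*=\frac{\int\varrho P_s^2}{\int\varrho P_s}.
$$

Then $\langle\phi,P_s\rangle=0$ by the choice of $c_*$, and $\langle\phi,P_s'\rangle=\langle\psi,P_s\rangle=0$ by parity. The kernel is therefore exact. By Eq. 12 its response is $\langle\psi,P_s'\rangle\langle\phi,b\rangle$.

The first factor is positive because $tP_s'<0$ for $t\ne0$. The second is a positive multiple of

$$
\int\varrho P_s\,(c_*-P_s)\,\frac{\cosh\alpha t}{P_s}\,\mathrm dt .
$$

Up to normalisation, this is the covariance under $\varrho P_s$ of two strictly increasing functions of $|t|$, and so it is positive as well. The response is thus positive for every slope.

Result 4 applies with $k=2$ if the slopes are bounded and the purities stay away from zero and one. Two events per category then suffice for a consistent lifetime measurement with correct asymptotic coverage, although every category has its own unknown slope, purity and background decay time distribution.

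The binned obstruction of Sec. 5.1 is absent here even for a centred peak. It results from the loss of the unbinned masses.

## 6 Conclusions

This paper shows that nuisance parameters in the mass model need not spoil the cancellation of the background in a finite sample. For a known signal shape, exact weights exist precisely when the yield is a rational function of the spectrum. For backgrounds that solve a differential equation linear in the shape parameters, they are given by a determinant. For these backgrounds, and for a Gaussian peak with floating mean and width on an exponential, they can be chosen to agree with the *sWeights* up to $O_P(1/n)$. What must be given up for an unknown slope is an exactly unbiased normalisation, which a fit of the signal shape does not use.

Exactness refers to the estimating equation: $\hat\lambda$ itself can still be biased, and the coverage statements are asymptotic. The weights of Result 3 have not been optimised for computation, and no pseudoexperiments were performed. When many mass fits with floating shapes are combined, simple exact weights such as Eq. 16, used with the covariance in Eq. 14, avoid a bias that would otherwise grow with the number of fits.

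## A Rational reconstruction of the mass model

In the appendices, a polynomial in $\mu$ means a polynomial in finitely many integrals $\langle\zeta,\mu\rangle$ with continuous $\zeta$. In case (II) we write $b'=\alpha b$ and $s'=\ell s$, where $\ell=\gamma_1+\gamma_2y$ and $\gamma_2<0$.

**Lemma.** *In cases (I) and (II) there are finitely many bounded linear operators $T_l$ on $C(Y)$ and rational functions $q_l(\mu)$, homogeneous of degree zero, with the following properties. The $q_l$ have a common homogeneous denominator $c(\mu)$, and $c(\nu_\theta)\ne0$ on $\Theta_0$. For every $\theta$ with $c(\nu_\theta)\neq0$, each $\alpha_j$, and in case (II) each $\gamma_j$, is one of the $q_l(\nu_\theta)$. For these $\theta$ and all continuous $g$,*

$$
\langle g,s\rangle=\sum_lq_l(\nu_\theta)\,\langle T_lg,\nu_\theta\rangle. \tag{17}
$$

We denote the right-hand side at a general $\mu$ by $\mathsf s_\mu[g]$, and put $\mathsf b_\mu[g]=\langle g,\mu\rangle-\mathsf s_\mu[g]$.

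The Lemma recovers $s$, $b$ and the shape parameters from $\nu_\theta$ by differentiable operations. Consequently $\theta$ is identifiable on $\Theta_0$, and the derivatives of $\nu_\theta$ with respect to the components of $\theta$ are linearly independent. The Fisher information of the mass fit is therefore invertible.

### A.1 Case (I)

By Eq. 10 and compactness, there are finitely many test functions $\phi_i$ annihilating $\mathcal U$ for which the matrix $F_{ij}=\langle\phi_i,D_j\nu\rangle$, $j\ge1$, has rank $d$ throughout $\Theta_0$. For every $\theta$,

$$
\sum_jF_{ij}\alpha_j=\langle\phi_i,D_0\nu\rangle .
$$

The normal equations of this system express $\alpha$ as a rational function of degree zero, with denominator $\det F^TF$.

Similarly, there are finitely many test functions $\psi_i$ such that the numbers $a_i=\langle\psi_i,D_\alpha P_s\rangle$ do not vanish simultaneously on $\Theta_0$. Since $\langle\psi_i,D_\alpha\nu\rangle=N_sa_i$,

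$$
\langle g,s\rangle=\langle g,P_s\rangle\,\frac{\sum_ia_i\langle\psi_i,D_\alpha\nu\rangle}{\sum_ia_i^2}.
$$

Inserting the expression for $\alpha$ gives Eq. 17.

### A.2 Case (II)

Direct differentiation gives

$$
(\partial_y-\alpha)\nu=(\ell-\alpha)s,\qquad(\partial_y-\ell)(\partial_y-\alpha)\nu=\gamma_2s. \tag{18}
$$

Eliminating $s$ leads to

$$
(\ell-\alpha)\nu''-(\ell^2-\alpha^2+\gamma_2)\nu'+\alpha\bigl(\ell^2-\alpha\ell+\gamma_2\bigr)\nu=0 .
$$

After division by $\gamma_2$, this reads

$$
y\nu''=p_2\nu''+p_1(y)\nu'+p_0(y)\nu, \tag{19}
$$

with a constant $p_2$ and quadratic polynomials $p_1=\gamma_2y^2+2\gamma_1y+\dots$ and $p_0=-\alpha\gamma_2y^2+\dots$.

The seven functions $\nu''$, $y^j\nu'$ and $y^j\nu$, $j=0,1,2$, are linearly independent when $N_s>0$. To see this, suppose that $r_2\nu''+r_1\nu'+r_0\nu=0$ with $r_2$ constant and $r_1,r_0$ polynomials. Since $s/b$ is not rational, the coefficients of $s$ and $b$ vanish separately:

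$$
r_2(\ell^2+\gamma_2)+r_1\ell+r_0=0,\qquad r_2\alpha^2+r_1\alpha+r_0=0 .
$$

Their difference is the polynomial identity $r_2\gamma_2+(\ell-\alpha)\bigl(r_2(\ell+\alpha)+r_1\bigr)=0$. Evaluating it at the zero of $\ell-\alpha$ gives $r_2=0$, and then $r_1=r_0=0$.

As in App. A.1, integrating Eq. 19 against finitely many smooth functions supported inside $Y$ determines its seven coefficients rationally. These in turn give $\gamma_1$, $\gamma_2$ and $\alpha$. At $N_s=0$ the seven functions are dependent, so the denominator vanishes.

It remains to show Eq. 17. If $g$ is $C^2$ and both $g$ and $g'$ vanish at the ends of $Y$, it follows from the second part of Eq. 18 by integration by parts. For general $g$, fix a smooth $g_*$ of unit integral supported inside $Y$, and put

$$
(Jg)(y)=\int_{y_-}^y\Bigl(g-g_*\int_Y g\Bigr).
$$

The function $Jg$ vanishes at both ends, so that

$$
\langle g,s\rangle=\langle g_*,s\rangle\int_Y g-\gamma_1\langle Jg,s\rangle-\gamma_2\langle yJg,s\rangle .
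$$

Apply this identity once more to $Jg$ and $yJg$. Only $g_*$ and the functions $y^iJ(y^jJg)$, $i,j\in\{0,1\}$, remain. They are $C^2$, vanish at both ends together with their derivatives, and depend boundedly on $g$ in the $C^2$ norm. This proves the Lemma. ∎

## B Proof of Result 3

Put $\mu_n=\eta/n$. Smoothness in a parameter refers to the supremum norm on $Y$, and all error terms are uniform in $y$.

### B.1 Linearisation of the *sWeights*

The scaled logarithmic likelihood of the mass fit is $\langle\ln\nu_\theta,\mu_n\rangle-\langle1,\nu_\theta\rangle$. Together with its first two derivatives, it converges in probability uniformly on $\Theta_0$. By App. A, the limit has a unique and non-degenerate maximum at $\theta_0$. Hence $\hat\theta-\theta_0=O_P(n^{-1/2})$.

Removing a bounded number of events changes this function and its derivatives by $O(1/n)$. It therefore moves the maximiser by $O_P(1/n)$, uniformly in the choice of events removed.

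The *sWeights* are a smooth function of $\hat\theta$ and $\hat v=n\hat V^{-1}$. As in Ref. [4], these quantities solve the combined equations

$$
\langle\partial_\theta\ln\nu_\theta,\mu_n\rangle=\langle1,\partial_\theta\nu_\theta\rangle,\qquad
\langle P_iP_j/\nu_\theta^2,\mu_n\rangle=v_{ij}. \tag{20}
$$

If $\mu_n$ is replaced by $\nu_\tau$ with $\tau\in\Theta_0$, a solution is $\theta=\tau$ and $v_{ij}=\int P_iP_j/\nu_\tau$. This matrix is invertible because $P_s\ne P_b$. The corresponding weight function $w_\tau$ satisfies $\langle w_\tau,b_\tau\rangle=0$ and $\langle w_\tau,P_s\rangle=1$.

The Jacobian of Eq. 20 at this solution is block triangular. Up to sign, its diagonal blocks are the Fisher information and the identity, so it is invertible. Linearising the weight function in $\mu$ around $\nu_\tau$ thus gives a finite sum

$$
\Omega_1^\tau(y;\mu)=w_\tau(y)+\sum_rg_{r\tau}(y)\,\langle\zeta_{r\tau},\mu-\nu_\tau\rangle,
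$$

with all functions smooth in $\tau$. Taylor expansion of Eq. 20 yields

$$
\hat w_e=\Omega_1^{\theta_0}(y_e;\mu_n)+O_P(1/n). \tag{21}
$$

Differentiating the same equations along $\mu=\nu_\tau$ yields

$$
\partial_\tau w_\tau=\sum_rg_{r\tau}\langle\zeta_{r\tau},\partial_\tau\nu_\tau\rangle. \tag{22}
$$

### B.2 Removal of the leakage

Fix $\tau\in\Theta_0$ and define the rational function

$$
\Lambda(\mu)=\mathsf b_\mu\bigl[\Omega_1^\tau(\cdot\,;\mu)\bigr]\big/\,\mathsf b_\mu[1].
$$

On the model, this is the mean of $\Omega_1^\tau$ over the background. It vanishes at $\nu_\tau$, and its differential there is $\langle\chi,\cdot\rangle$ for some continuous function $\chi$.

By Eq. 22, $\Omega_1^\tau(\cdot\,;\nu_\theta)=w_\theta+O(|\theta-\tau|^2)$, and hence $\Lambda(\nu_\theta)=O(|\theta-\tau|^2)$. It follows that

$$
\langle\chi,\partial_\theta\nu_\theta\rangle\big|_{\theta=\tau}=0. \tag{23}
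$$

Let $\alpha^\tau$ be the value of $\alpha$ at $\tau$. Varying the signal yield and the initial values of $b$ in Eq. 23 shows that $\chi$ annihilates $s_\tau$ and every solution of $D_{\alpha^\tau}v=0$. In particular $\langle\chi,\nu_\tau\rangle=0$.

Solve $D_{\alpha^\tau}^*\phi=\chi$ with zero initial values at $y_-$. For a solution $v$ of $D_{\alpha^\tau}v=0$, integration by parts turns $\langle\chi,v\rangle=0$ into the vanishing of a boundary term at $y_+$. This term is a bilinear form in the derivatives of $\phi$ and $v$ of order below $m$. It is non-degenerate, being triangular with entries $\pm1$ on the antidiagonal. The values of $v$ and of these derivatives at $y_+$ are arbitrary, so $\phi$ is a test function.

For every $\theta$, Eq. 9 now gives

$$
\langle\chi,b_\theta\rangle=\langle\phi,D_{\alpha^\tau}b_\theta\rangle
=\sum_j(\alpha_j-\alpha_j^\tau)\,\langle D_j^*\phi,b_\theta\rangle. \tag{24}
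$$

Differentiating with respect to $\alpha_j$ at $\tau$ and using Eq. 23 shows that $\langle D_j^*\phi,b_\tau\rangle=0$. Thus *both* factors in each term of Eq. 24 vanish at $\tau$.

In case (I), $\langle\chi,s_\theta\rangle=0$ for all $\theta$. In case (II), the same argument applied to $\partial_y-\gamma_1-\gamma_2y$ gives a function $\phi_s$ with

$$
\langle\chi,s_\theta\rangle=\sum_{j=1}^2(\gamma_j-\gamma_j^\tau)\,\langle y^{j-1}\phi_s,s_\theta\rangle, \tag{25}
$$

where again both factors vanish at $\tau$.

Add Eqs. 24 and 25, omitting the latter in case (I), and replace every factor by its rational expression from App. A. The result is a rational function $Q(\mu)$ that equals $\langle\chi,\mu\rangle$ on the model, and whose value and differential vanish at $\nu_\tau$. Define

$$
\Omega_2^\tau(y;\mu)=\Omega_1^\tau(y;\mu)-\Lambda(\mu)+\langle\chi,\mu\rangle-Q(\mu).
$$

On the model, wherever $c\neq0$, the last two terms cancel and $\langle\Omega_2^\tau,b\rangle=0$. At $\nu_\tau$, the value and the differential of $\Omega_2^\tau$ are those of $\Omega_1^\tau$.

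The denominators of $\Omega_2^\tau$ are products of powers of $c$ and of the polynomial $\beta(\mu)=c(\mu)\mathsf b_\mu[1]$. Let

$$
\rho(\mu)=\Bigl(\frac{c(\mu)\beta(\mu)}{c(\nu_\tau)\beta(\nu_\tau)}\Bigr)^p,
$$

with a fixed integer $p$ so large that $\rho\,\Omega_2^\tau$ is a polynomial divisible by $c$. Set

$$
\Omega^\tau=(2-\rho)\,\rho\,\Omega_2^\tau=\bigl[1-(1-\rho)^2\bigr]\,\Omega_2^\tau .
$$

This polynomial vanishes where $c=0$. It therefore satisfies

$$
\langle\Omega^\tau(\cdot\,;\nu_\theta),b_\theta\rangle=0\quad\text{for all }\tau\in\Theta_0\text{ and all }\theta. \tag{26}
$$

All of its ingredients are smooth in $\tau$. Let $z$ be the finite vector of integrals $\langle\zeta_\tau,\mu-\nu_\tau\rangle$ on which it depends. Since $1-\rho=O(|z|)$, we have for bounded $z$, uniformly in $\tau$,

$$
\Omega^\tau(y;\mu)=\Omega_1^\tau(y;\mu)+O(|z|^2). \tag{27}
$$

### B.3 The weights

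Expand the polynomial into finitely many terms,

$$
\Omega^\tau(y;\mu)=\sum_k\int K_k^\tau(y;y_2,\dots,y_k)\,\mathrm d\mu(y_2)\cdots\mathrm d\mu(y_k),
$$

with bounded kernels that are smooth in $\tau$. Define

$$
w_e=\sum_kn^{1-k}\sum_{e_2,\dots,e_k}K_k^{\hat\theta(e,e_2,\dots,e_k)}(y_e;y_{e_2},\dots,y_{e_k}). \tag{28}
$$

The inner sum runs over distinct events other than $e$. The value $\hat\theta(e,e_2,\dots,e_k)$ is a measurably chosen maximiser over $\Theta_0$ of the mass likelihood with these $k$ events removed.

The weights are bounded by a polynomial in the sample size, and so are integrable. For the spectrum $n\nu_\theta$, Eq. 4 gives

$$
\bar w(y)=E\,\Omega^{\hat\theta}(y;\nu_\theta).
$$

Part (a) now follows from Eq. 26. At $\theta_0$, consistency of $\hat\theta$ and bounded convergence give $R\to\langle w_{\theta_0},P_s\rangle=1$.

To prove Eq. 13, replace every leave-out estimate in Eq. 28 by $\hat\theta$, and include the terms with repeated events. The sample size is $O_P(n)$, so by App. B.1 each of these steps changes the weights by $O_P(1/n)$, uniformly in $e$. Hence

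$$
w_e=\Omega^{\hat\theta}(y_e;\mu_n)+O_P(1/n).
$$

For any smooth family $\zeta_\tau$, the integral $\langle\zeta_\tau,\mu_n-\nu_\tau\rangle$ is $O_P(n^{-1/2})$ uniformly on the segment from $\theta_0$ to $\hat\theta$. This holds at $\theta_0$ by the Poisson variance, and the derivative in $\tau$ is $O_P(1)$. Equation 27 thus allows $\Omega^{\hat\theta}$ to be replaced by $\Omega_1^{\hat\theta}$ with an error of $O_P(1/n)$.

Finally, Eq. 22 shows that on the same segment

$$
\partial_\tau\Omega_1^\tau(y;\mu_n)=\sum_r\bigl\langle\partial_\tau\bigl(g_{r\tau}(y)\zeta_{r\tau}\bigr),\mu_n-\nu_\tau\bigr\rangle=O_P(n^{-1/2}).
$$

Therefore $\Omega_1^{\hat\theta}=\Omega_1^{\theta_0}+O_P(1/n)$ at $\mu_n$, and Eq. 21 completes the proof. ∎

## C Proof of Result 4

### C.1 Kernels with positive response

By compactness, there are finitely many continuous $g_j$ such that the numbers $\langle g_j,P_s-P_b\rangle$ do not vanish simultaneously on $\Theta_0$. Put

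$$
v_j(y;\mu)=g_j(y)\,\mathsf b_\mu[1]-\mathsf b_\mu[g_j],\qquad
\Omega(y;\mu)=c(\mu)^4\sum_jv_j(y;\mu)\,\mathsf s_\mu[v_j].
$$

Then $\Omega$ is a homogeneous polynomial divisible by $c$, and so defines a bounded kernel $K$. This kernel is exact because $\langle v_j,b\rangle=0$ on the model wherever $c\ne0$. Moreover,

$$
K[s,\nu]=c^4N_s^2N_b^2\sum_j\langle g_j,P_s-P_b\rangle^2,
$$

which has a positive minimum on $\Theta_0$.

### C.2 Asymptotic normality

At $\lambda_0$, each component of $S_i/N_i$ is a U-statistic of order $k$ with a bounded kernel. Its mean is

$$
K[s_i,\nu_i]\int uf\,\mathrm dx+K[b_i,\nu_i]\int uh_i\,\mathrm dx=0 .
$$

Hoeffding's inequality [16] states that a U-statistic $U$ of $N_i$ independent, identically distributed observations, with a kernel of order $k$ bounded by $a$, satisfies

$$
P(|U-EU|\ge t)\le2\exp\bigl(-\lfloor N_i/k\rfloor\,t^2/(2a^2)\bigr).
$$

Hence $E|S_i|^2=O(N_i)$ and $E|S_i|^4=O(N_i^2)$, uniformly in $i$.

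Given all masses and the species of every event, the control variables are independent. Keeping only the signal contribution to the conditional covariance gives, in the sense of matrices,

$$
\operatorname{Cov}S_i\ \ge\ I\;E\sum_{e\in i,\ \mathrm{signal}}w_e^2\ \ge\ N_i\,\delta^2I .
$$

The last step uses $E(w_e^2\mathbf 1_{\rm signal})\ge\bigl(E(w_e\mathbf 1_{\rm signal})\bigr)^2=K[s_i,\nu_i]^2$. All eigenvalues of $\Sigma=\sum_i\operatorname{Cov}S_i$ are therefore of order $N$.

Since $\sum_iN_i^2/N^2\le\max_iN_i/N\to0$, Lyapunov's theorem shows that $\Sigma^{-1/2}\sum_iS_i$ is asymptotically standard normal. The same fourth-moment bound gives $\sum_iS_iS_i^T=\Sigma+o_P(N)$.

Exactness also removes the background from the mean of the Hessian, so that at $\lambda_0$

$$
H=-I\sum_iN_iK[s_i,\nu_i]+O_P(\sqrt N).
$$

The leading term is negative definite with eigenvalues of order $N$. The third derivatives of the weighted logarithmic likelihood are $O(N)$, because the weights are bounded. With probability tending to one there is consequently a local maximum with

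$$
\hat\lambda-\lambda_0=-H^{-1}\sum_iS_i+O_P(1/N).
$$

Evaluating at $\hat\lambda$ instead of $\lambda_0$ changes $H$ by $O_P(\sqrt N)$, and changes $S_i$ by $O(N_i|\hat\lambda-\lambda_0|)$. The squares of the latter changes sum to $O_P(\sum_iN_i^2/N)=o_P(N)$. By the Cauchy–Schwarz inequality, $\sum_iS_iS_i^T$ then changes by $o_P(N)$. Thus $C=H^{-1}\Sigma H^{-1}+o_P(1/N)$, and the result follows. ∎
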